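# How Many Different Filters Does a Lossy Microgrid Need? Slow Droop Filtering and Bridge-Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A meshed microgrid with resistive lines can lose stability when its droop controllers all use the same slow low-pass filter. This paper shows that unequal filters restore stability, and counts how many different ones are needed. We study the linearized angle dynamics with constant voltage magnitudes and no critical lines. The *filter number* of a network is the fewest distinct time constants with which all filters can be made arbitrarily slow, while one setting stays stable over any prescribed compact range of positive line weights. We determine this number for every topology and every placement of inverters and loads. It does not depend on the droop gains. When every bus has an inverter, it equals the bridge-depth of the graph, a parameter from parameterized complexity. The designs that attain it separate successive time constants by a power 3/2, and this exponent cannot be lowered in general. Even at one known operating point, sufficiently slow filters on $n$ inverters can require $\sqrt n/2$ distinct values.

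## 1 Introduction

A droop-controlled inverter sets its frequency from a filtered measurement of its active power. A slow filter rejects noise and supplies virtual inertia, so there are good reasons to want a large time constant. Al Maruf, Ostadijafari, Dubey and Roy [1] examined when this is safe. In the absence of critical lines, they proved that lossless networks and lossy radial networks are stable for all filters. They also proved that a lossy mesh of identical inverters, whose Laplacian has a non-real eigenvalue, becomes unstable once the common time constant passes a threshold. They did not pursue the design of the filters.

Later guarantees for lossy meshes typically limit the lag or change the controller. The certificate of Gholami and Sun [2] places an upper bound on each time constant. The eigenvalue enclosures of Kolchinsky, Ohga and Ito [3], combined with the threshold of [1], give a safe range for a common time constant of identical inverters. Filter-independent conditions are obtained in [4] for a generalized droop law.

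Unequal parameters are also known to help stability. This has been shown for generator damping [5] and for more general networks [6], and it is the basis of blade mistuning in turbomachinery [7]. The closest mathematical idea is that of Fisher and Fuller [8], who stabilize a matrix by giving every row its own scale. None of these works determines which units may share a time scale, or how many scales a given graph requires.

We therefore ask the following question. *If every filter must be slow, how many different time constants does a lossy microgrid need?* Filters are convenient design variables, since they affect neither the equilibrium nor the sharing of power. As in [1], we keep voltage magnitudes constant and neglect line dynamics. We assume throughout that no line is critical. The contributions are as follows.

*1) An Exact Graph Criterion.* We characterize the orderings of the filters that permit arbitrarily slow designs, stable over any prescribed compact range of positive line weights (Theorems 1 and 2). Frequency-dependent and constant-power loads are both allowed.

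*2) The Number of Time Constants.* The criterion determines the least number of distinct values in such a design. When every bus has an inverter, this number is the bridge-depth of the graph (Theorem 3). Bougeret, Jansen and Sau [9] introduced that parameter to classify kernelizations of Vertex Cover. The radial networks of [1] are those of depth one.

*3) Limits of Staggering.* The separation exponent 3/2 in our design is optimal in general (Theorem 4). There are also networks in which slow filters need many distinct values even when the operating point is known exactly (Theorem 5).

## 2 Modeling

### 2.1 Small-Signal Model

Let $G$ be a connected simple graph on a set $\mathcal V$ of $n$ buses. Following [1], $\mathcal V_A\neq\emptyset$ contains the inverters, $\mathcal V_B$ the frequency-dependent loads, and $\mathcal V_C$ the constant-power loads. The linearized differential-algebraic model is

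$$a_iT_i\ddot x_i+d_i\dot x_i+\sum_{k\sim i}w_{ik}(x_i-x_k)=0 .\tag{1}$$

Here $x_i$ is the angle deviation. At an inverter, $a_i>0$ is the reciprocal droop gain and $T_i>0$ is the filter time constant. Both are zero at loads. The total damping $d_i$ is zero on $\mathcal V_C$ and positive elsewhere. We call the buses outside $\mathcal V_C$ *damped*, and we call $T=(T_i)$ a *setting*.

A line with admittance $g_{ik}-\mathrm jb_{ik}$, where $g_{ik}\ge0$ and $b_{ik}>0$, has the weights

$$w_{ik}=V_iV_k\,(b_{ik}\cos\theta_{ik}+g_{ik}\sin\theta_{ik}),\qquad \theta_{ik}=\theta_i-\theta_k .\tag{2}$$

The line is *critical* unless $w_{ik}$ and $w_{ki}$ are both positive. An *operating condition* is a choice of line admittances together with an equilibrium that has no critical lines.

Let $L$ be the Laplacian of these weights, let $D=\operatorname{diag}(d_i)$, and put

$$Q(s)=L+\operatorname{diag}(z_i),\qquad z_i=d_is+a_iT_is^2 .$$

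We write $L[U]$ for a principal submatrix and use the following standard facts [10, Ch. 6].

- The kernel of $L$ is spanned by $\mathbf 1$, and $L$ has a positive left null vector $\pi$, which we normalize to have sum one.
- For diagonal $\Delta\ge0$, the matrix $L[U]+\Delta$ is a nonsingular M-matrix unless $U=\mathcal V$ and $\Delta=0$.
- A nonsingular M-matrix has nonsingular principal submatrices and a nonnegative inverse. The inverse is positive if the matrix is irreducible.

The coefficient of $s$ in $\det Q(s)$ is $\sum_i d_i\det L[\mathcal V\setminus i]>0$, so the root $s=0$ is simple. The model is *stable* if all other roots have negative real part, and *unstable* if some root has positive real part.

### 2.2 Realizable Line Weights

By (2), the asymmetry of a line is tied to its angle difference. The next lemma ensures that our counterexamples come from actual networks.

**Lemma 1:** *Let positive weights be given, and let $\psi_i$ be distinct reals such that $w_{ik}>w_{ki}$ on every line with $\psi_i>\psi_k$. Then these are the weights of an operating condition. Its voltages can be taken arbitrarily close to 1, its angles to 0, and its active injections to any prescribed vector of sum zero.*

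**Proof:** Put $\theta_i=t\psi_i$ and $V_i=1+tv_i$ for small $t>0$. The positive numbers

$$b_{ik}=\frac{w_{ik}+w_{ki}}{2V_iV_k\cos\theta_{ik}},\qquad g_{ik}=\frac{w_{ik}-w_{ki}}{2V_iV_k\sin\theta_{ik}}$$

satisfy (2). Choose the nominal injections to balance the resulting flows. As $t\to0$, the flow $g_{ik}(V_i^2-V_iV_k\cos\theta_{ik})+b_{ik}V_iV_k\sin\theta_{ik}$ tends to

$$\frac{w_{ik}-w_{ki}}{2(\psi_i-\psi_k)}\,(v_i-v_k).$$

The coefficients here are positive and symmetric, so a suitable $v$ produces any injections of sum zero. $\square$

### 2.3 Filter Rankings

The *filter number* $\varphi$ is the least $N$ with the following property. For all $W\ge1$ and $T_0>0$, there is a setting with at most $N$ distinct time constants, all at least $T_0$, that is stable in every operating condition with weights in $[1/W,W]$.

A *ranking* is a map $r$ from $\mathcal V_A$ onto $\{1,\dots,N\}$, extended by $r=0$ at loads. A setting with distinct values $\tau_1<\dots<\tau_N$ has the ranking defined by $T_i=\tau_{r(i)}$. Let $G_c$ be the subgraph induced by the buses of rank at most $c$.

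Three distinct buses *root a triangle* in a graph if they lie, one each, in three disjoint connected subgraphs that are pairwise adjacent. A ranking is **admissible** if, for every $c$, no two inverters of rank $c$ root a triangle in $G_c$ together with a third damped bus.

We use a lemma of Wood and Linusson [11]. If three distinct vertices of a graph $H$ do not root a triangle, then there is a vertex $v$, possibly one of the three, such that each component of $H-v$ contains at most one of them.

## 3 Small-Signal Stability Analysis

At the resonant frequency of rank $c$, slower inverters barely move, so the oscillation is confined to $G_c$. We first show that admissibility forces this oscillation to dissipate energy. We then prove the converse and count the ranks.

### 3.1 Stability Under Admissible Rankings

The following lemma is a partial form of the diagonal symmetrization used in [1] for radial networks. It rests on Kolmogorov's cycle condition for triples.

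**Lemma 2:** *Let $r$ be admissible, and let $H$ be a component of $G_c$ containing an inverter $o$ of rank $c$. Let $K$ be a nonsingular M-matrix that agrees with $L[H]$ off the diagonal. Put $\Gamma=K^{-1}$ and $p_k=\Gamma_{ok}/\Gamma_{ko}$. Then $p_i\Gamma_{ik}=p_k\Gamma_{ki}$ whenever $i\in H$ has rank $c$ and $k\in H$ is damped.*

**Proof:** The claim is equivalent to

$$\Gamma_{oi}\Gamma_{ik}\Gamma_{ko}=\Gamma_{io}\Gamma_{ki}\Gamma_{ok},\tag{3}$$

which is trivial if two indices coincide. Otherwise, take the vertex $v$ given by the lemma of Wood and Linusson. For any two distinct $\alpha,\beta\in\{o,i,k\}$ we have

$$\Gamma_{\alpha\beta}-\Gamma_{\alpha v}\Gamma_{v\beta}/\Gamma_{vv}=0 .$$

This is clear if $v\in\{\alpha,\beta\}$. If not, the left side is the $(\alpha,\beta)$ entry of $K[H-v]^{-1}$, which vanishes because $\alpha$ and $\beta$ lie in different components. Substituting these identities gives (3). $\square$

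**Theorem 1:** *Let $r$ be admissible and $W\ge1$. There is $\Lambda>1$ with the following property. Suppose that all line weights and all nonzero $a_i,d_i$ lie in $[1/W,W]$, and let $T_i=\tau_{r(i)}$ with $\tau_1\ge\Lambda$. Then (1) is stable in each of these cases:*

*(a) $\tau_{c+1}\ge\Lambda\tau_c^{3/2}$ for all $c<N$;*

*(b) each rank has only one inverter, and $\tau_{c+1}\ge\Lambda\tau_c$ for all $c<N$.*

**Proof:** Suppose not. Then there is a sequence of models with $\Lambda\to\infty$, each having a unit vector $x$ and a root $s\ne0$ such that

$$Q(s)x=0,\qquad \operatorname{Re}s\ge0,\qquad \omega:=\operatorname{Im}s\ge0 .$$

We suppress the sequence index. After passing to a subsequence, the same case (a) or (b) always holds, the coefficients and $x$ converge, and $\tau_c|s|^2\to\mu_c\in[0,\infty]$ for each $c$.

If $\omega\le\operatorname{Re}s$, then $\operatorname{Re}z_i\ge0$ at every bus, with strict inequality at the inverters. In that case $Q(s)$ is irreducibly diagonally dominant, hence nonsingular. Thus $\omega\ge|s|/\sqrt2$. At every inverter we also have

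$$|z_i|\ge a_iT_i|s|^2,\qquad z_ix_i=-(Lx)_i=O(1).\tag{4}$$

*Step 1: exactly one rank resonates.* Suppose that $\mu_1=\infty$. Then $x\to0$ on $\mathcal V_A$ by (4). Each load row gives $L_{ii}|x_i|\le\sum_kw_{ik}|x_k|$. Since $L[\mathcal V\setminus\mathcal V_A]^{-1}$ is nonnegative and bounded, $x\to0$ at the loads too, which is impossible. Hence $\mu_1<\infty$, and so $s\to0$.

Suppose next that $\mu_N=0$. Then all $z_i\to0$, so we may rescale $x$ to have $x\to\mathbf 1$. The equation $\pi^TQ(s)x=0$ gives

$$s=-\frac{\sum_i\pi_id_ix_i}{\sum_i\pi_ia_iT_ix_i}.$$

The arguments of both sums tend to zero. Hence $\operatorname{Re}s<0$ eventually, a contradiction.

Let $c$ be the largest rank with $\mu_c<\infty$. Let $U$ be the vertex set of $G_c$, let $R$ be the set of buses of rank $c$, and put $F=U\setminus R$. Then $z_k\to0$ on $F$, and $x_k\to0$ outside $U$.

If $\mu_c=0$, then $U\ne\mathcal V$, and the limiting equation $L[U]x_U=0$ forces $x\to0$. Therefore $0<\mu_c<\infty$. Likewise, $x$ cannot tend to zero on $R$, since $L[F]$ is nonsingular in the limit. Fix $o\in R$ at which $x_o$ has a nonzero limit.

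Write $y_k=\operatorname{Im}z_k=\omega(d_k+2a_kT_k\operatorname{Re}s)\ge0$ and $y=y_o$. Since $|s|$ has order $\tau_c^{-1/2}$, the number $y$ is bounded, and

$$\tau_c^{-1/2}=O(y),\qquad y_k=O(y)\quad(k\in U).\tag{5}$$

For the slower inverters, (4) and the formula for $y_k$ give

$$|x_k|+|z_k|^{-1}=O(\tau_c/T_k),\qquad y_k=O(yT_k/\tau_c)\quad(k\notin U).\tag{6}$$

*Step 2: case (a).* Here $\tau_c/T_k=o(\tau_c^{-1/2})$ outside $U$. By (5) and (6), $x_k=o(y)$ there.

Restrict all vectors and sums to the component $H$ of $G_c$ that contains $o$. Form $K$ from $L[H]$ by adding $1$ to the diagonal on $R$ and $\operatorname{Re}z_k$ on $F$. It converges to a nonsingular M-matrix. So Lemma 2 eventually applies, $\Gamma=K^{-1}$ is bounded, and the diagonal entries of $\Pi=\operatorname{diag}(p_k)$ have positive limits.

Define $\xi_i=(1-z_i)x_i$ on $R$ and $\eta_k=y_kx_k$ on $F$, both extended by zero. The vector $\eta$ is supported on damped buses, is $O(y)$, and tends to zero. The rows of $Q(s)x=0$ in $H$ give

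$$x=\Gamma\xi-\mathrm j\,\Gamma\eta+o(y).\tag{7}$$

In particular, $\Gamma\xi=x+o(1)$. By Lemma 2, the number $\xi^*\Pi\Gamma\xi$ is real, and

$$\xi^*\Pi\Gamma\eta=(\Gamma\xi)^*\Pi\eta=\sum_{k\in F}p_ky_k|x_k|^2+o(y).$$

Also, $\operatorname{Im}\xi^*\Pi x=\sum_{i\in R}p_iy_i|x_i|^2$. Multiplying (7) by $\xi^*\Pi$ and taking imaginary parts, we obtain

$$\sum_{k\in H}p_ky_k|x_k|^2=o(y).$$

Every term is nonnegative, and the term $k=o$ is at least a positive constant times $y$. This is a contradiction.

*Step 3: case (b).* Now $R=\{o\}$. Put $\zeta_k=z_k$ on $F$ and $\zeta_k=1/z_k$ outside $U$, so that $\zeta\to0$. The rows other than $o$ read

$$(Lx)_k+\zeta_kx_k=0\quad(k\in F),\qquad \zeta_k(Lx)_k+x_k=0\quad(k\notin U).$$

At $\zeta=0$ they determine the remaining entries uniquely from $x_o$. Row $o$ therefore becomes $z_o+\Phi(\zeta)=0$. Here $\Phi$ is a real rational function of $\zeta$ and the weights, and it is regular at the limit point. For $k\in F$,

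$$\partial_k\Phi(0)=\big(L_{oF}L[F]^{-1}\big)_k\,\big(L[F]^{-1}L_{Fo}\big)_k\ge0,$$

because both factors are nonpositive. Since $\Phi(\operatorname{Re}\zeta)$ is real,

$$\operatorname{Im}\Phi(\zeta)=\sum_k\big(\partial_k\Phi(0)+o(1)\big)\operatorname{Im}\zeta_k .$$

On $F$ we have $0\le\operatorname{Im}\zeta_k=O(y)$. Outside $U$, (6) gives $|\operatorname{Im}\zeta_k|=y_k/|z_k|^2=o(y)$. Thus $0=y+\operatorname{Im}\Phi\ge y-o(y)$, again a contradiction. $\square$

**Discussion:** A ranking with one inverter per rank is always admissible. So for all large $T_0$, every network without critical lines has a stable setting in $[T_0,CT_0]$, with $C$ independent of $T_0$. This is a second-order counterpart of the construction in [8]. Part (a) is what allows inverters to share a time constant.

### 3.2 Instability Under Inadmissible Rankings

The converse must cover all ratios between the time constants, including unbounded ones. We use the classical fact that the phase of a stable polynomial cannot decrease along the imaginary axis.

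**Lemma 3:** *Let $\bar\rho\in[0,\infty]^n$ vanish at the loads. Put $J=\{i:\bar\rho_i<\infty\}$, $\bar M=\operatorname{diag}(a_i\bar\rho_i)_{i\in J}$, and*

$$h(\omega)=\omega\operatorname{tr}\!\Big(D[J]\,\big(L[J]-\omega^2\bar M\big)^{-1}\Big).$$

*Suppose that the inverse exists at some $\omega_0>0$ and that $h'(\omega_0)<0$. Then there are a neighborhood of $\bar\rho$ and a number $\tau_0$ such that (1) is unstable for every setting $T=\tau\rho$ with $\rho$ in that neighborhood and $\tau\ge\tau_0$.*

**Proof:** With $\epsilon=\tau^{-1/2}$, we have

$$Q(\mathrm j\epsilon\omega)=L-\omega^2\operatorname{diag}(a_i\rho_i)+\mathrm j\epsilon\omega D.$$

Divide each row $i\notin J$ by $\rho_i$. The resulting determinant $f$ is a polynomial in $\omega$, $\epsilon$, the $\rho_i$ with $i\in J$, and the $1/\rho_i$ with $i\notin J$. It is real when $\epsilon=0$. At $\rho=\bar\rho$ it equals

$$\det\big(L[J]-\omega^2\bar M+\mathrm j\epsilon\omega D[J]\big)\prod_{i\notin J}(-a_i\omega^2).$$

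Hence $\partial_\omega\arg f$ is smooth near $(\omega_0,0,\bar\rho)$ and vanishes for $\epsilon=0$. By Jacobi's formula, its $\epsilon$-derivative at that point is $h'(\omega_0)$. It is therefore negative at $\omega_0$ for all small $\epsilon>0$ and all $\rho$ near $\bar\rho$.

On the other hand, the derivative of $\arg\det Q(\mathrm j\nu)$ with respect to $\nu$ is $-\sum\operatorname{Re}s/|\mathrm j\nu-s|^2$, where the sum runs over the roots $s$. So some root has positive real part. $\square$

**Theorem 2:** *Fix $G$, the bus types, and the coefficients $a_i,d_i$. There are a number $T_0$ and finitely many operating conditions with the following property. Every setting whose ranking is inadmissible, and whose time constants are all at least $T_0$, is unstable in at least one of these conditions.*

**Proof:** There are finitely many rankings, so fix an inadmissible one. Label the buses so that $1$ and $2$ have rank $c$, bus $3$ is damped, and the three root a triangle in $G_c$. Let $U_1,U_2,U_3$ be the corresponding connected sets.

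The vectors $\rho=T/\tau_c$ of the settings with this ranking have compact closure in $[0,\infty]^n$. Every $\bar\rho$ in the closure satisfies $\bar\rho_1=\bar\rho_2=1$, and $\bar\rho\le1$ on $G_c$. By compactness, it suffices to find for each such $\bar\rho$ an operating condition to which Lemma 3 applies.

We seek $L=\Sigma^{-1}\tilde L$, where $\tilde L$ is a Laplacian on $G$ and $\Sigma=\operatorname{diag}(\sigma_i)$ is positive. Then

$$h(\omega)=\omega\operatorname{tr}\!\Big((\Sigma D)[J]\,\big(\tilde L[J]-\omega^2\Sigma[J]\bar M\big)^{-1}\Big).\tag{8}$$

*Step 1: an unstable triangle.* Choose $m_1,m_2,m_3>0$ with sum one. For those $i\le3$ with $\bar\rho_i>0$, set $\sigma_i=m_i/(a_i\bar\rho_i)$. We choose $m$ so that these numbers are distinct. Fix $\gamma>1$ such that any two of them differ by a factor greater than $\gamma$.

Let $L_\triangle$ be the Laplacian with weights $m_im_k+\kappa$ on the arcs $1\to2\to3\to1$ and $m_im_k-\kappa$ on the reverse arcs. Take $\kappa>0$ so small that all weights are positive and opposite weights differ by a factor less than $\gamma$.

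Put $u=\omega^2$ and $P=m_1m_2m_3$. Direct expansion shows that $L_\triangle-u\operatorname{diag}(m)$ has determinant $-u[P(1-u)^2+\kappa^2]$ and diagonal cofactors

$$C_i=\frac{P}{m_i}(1-u)(m_i-u)+\kappa^2 .$$

Define

$$X=\big(L_\triangle-u\operatorname{diag}(\sigma_ia_i\bar\rho_i)_{i\le3}\big)^{-1},\qquad h_\triangle(\omega)=\sum_{i\le3}\sigma_id_i\,\omega X_{ii}.$$

We arrange that $h_\triangle'(\omega_0)<0$ at some $\omega_0>0$.

If $\bar\rho_3>0$, the mass matrix is $\operatorname{diag}(m)$, and

$$X_{ii}=-\frac1u+\frac{P(1/m_i-1)(1-u)}{P(1-u)^2+\kappa^2}.$$

The derivative of $\omega X_{ii}$ at $\omega_0=1$ is $1-2P(1/m_i-1)/\kappa^2$. It is negative for all three buses when $\kappa$ is small.

If $\bar\rho_3=0$, the mass matrix is $\operatorname{diag}(m_1,m_2,0)$. This adds $um_3C_3$ to the determinant, so

$$X_{33}=\frac{C_3}{u(1-m_3)\,[P(u-1)-\kappa^2]} .$$

Since $C_3>0$ for $u>1$, this function has a simple pole with positive residue at $u=1+\kappa^2/P$. Hence $\omega X_{33}$ has negative derivative at some $\omega_0$ near the pole. The number $\sigma_3$ is still free, and $d_3>0$. Take $\sigma_3>\gamma\max(\sigma_1,\sigma_2)$ so large that $h'_\triangle(\omega_0)<0$.

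*Step 2: embedding the triangle in $G$.* For $\delta>0$, define the weights of $\tilde L$ as follows.

- Each line inside a set $U_i$ has weight $1/\delta$ in both directions.
- One line between each pair $U_i,U_k$ has the corresponding weights of $L_\triangle$.
- Every other line has weight $\delta$ in both directions.

The Schur complement $S_\delta$ of $\tilde L[J]$ onto $\{1,2,3\}$ tends to $L_\triangle$ as $\delta\to0$. To see this, prescribe $x_1,x_2,x_3$, set $x=0$ outside $J$, and solve $(\tilde Lx)_k=0$ at the remaining buses. By the maximum principle, $x$ is bounded uniformly in $\delta$.

Multiplying the equations in $U_i\setminus\{i\}$ by $\delta$ shows that $x=x_i+O(\delta)$ on the connected set $U_i$. Now sum the rows of $\tilde Lx$ over $U_i$. The internal lines cancel, leaving $(\tilde Lx)_i=(L_\triangle x)_i+O(\delta)$, as claimed.

Fix $\delta$ so small that the inequality $h'_\triangle(\omega_0)<0$ persists with $S_\delta$ in place of $L_\triangle$. If the remaining $\sigma_k$ were zero, (8) would equal this modified function. By continuity, $h'(\omega_0)<0$ when they are positive and small enough. We choose them so that any two of the $n$ numbers $\sigma_k$ differ by a factor greater than $\gamma$.

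Finally, $w_{ik}/w_{ki}=(\tilde w_{ik}/\tilde w_{ki})(\sigma_k/\sigma_i)>1$ on every line with $\sigma_i<\sigma_k$. Lemma 1 with $\psi=-\sigma$ realizes $L$ by an operating condition. $\square$

**Discussion:** When $\bar\rho_3=0$, the instability is driven by the damping of the third bus, as in Ziegler's paradox [12]. This is why two equal filters on a loop can already be too many.

The test conditions may contain strongly asymmetric lines. This can be avoided if the gains also vary from test to test. Multiply equation $i$ of (1) by $\gamma^i\sigma_i$, with $\gamma$ close to 1. The roots do not change, Lemma 1 still applies, and opposite weights now differ by a factor less than $\gamma^n$.

### 3.3 The Number of Time Constants

A *bridge* is a line that lies on no cycle. A *tree of bridges* is a subtree, possibly a single bus, all of whose lines are bridges. The bridge-depth $\operatorname{bd}$ is zero for the empty graph and is the maximum over components for a disconnected graph. For connected $G$ it satisfies

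$$\operatorname{bd}(G)=1+\min_{Y}\operatorname{bd}(G-Y),\tag{9}$$

where $Y$ ranges over the vertex sets of trees of bridges [9, Definition 3.1 and Proposition 3.2].

**Theorem 3:** *The filter number $\varphi$ is the least number of ranks in an admissible ranking. In particular, it is independent of the values of the nonzero coefficients $a_i,d_i$. If every bus has an inverter, then*

$$\varphi=\operatorname{bd}(G).$$

**Proof:** An admissible ranking with $N$ ranks gives $\varphi\le N$ by Theorem 1(a). Conversely, take $T_0$ from Theorem 2, and take $W$ large enough to cover its finitely many operating conditions. Any setting that works for this $W$ and $T_0$ has an admissible ranking. This proves the first assertion.

Now let every bus have an inverter. Then a ranking is admissible exactly when any two buses of rank $c$ are joined by at most one path in $G_c$. Indeed, a rooted triangle supplies two paths. Conversely, two different paths contain a cycle that the two buses reach by disjoint, possibly trivial, paths. This cycle has a third vertex, which roots a triangle with them.

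We use induction on the number of buses, treating components separately. In an admissible ranking of a connected graph with $N$ ranks, the buses of rank $N$ are joined by unique paths. These paths consist of bridges, so the buses lie in one tree of bridges $Y$. The ranking restricts to an admissible ranking of $G-Y$ with at most $N-1$ ranks. Hence $N\ge1+\operatorname{bd}(G-Y)\ge\operatorname{bd}(G)$.

For the reverse inequality, take a minimizer $Y$ in (9), rank $G-Y$ optimally, and give $Y$ a new top rank. Two buses of $Y$ are joined by only one path in $G$, so the result is admissible. $\square$

The recursion (9) and the bounds in [9, Proposition 3.2] give the following values.

**Corollary 1:** *Let every bus have an inverter. Then $\varphi=1$ exactly for radial networks, $\varphi=2$ for a ring, and $\varphi=n-1$ for the complete graph on $n\ge2$ buses. In general, $\varphi$ is at least the treewidth of $G$. If $f$ buses meet every loop, then $\varphi\le f+1$.*

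**Discussion:** The load types matter. On a ring with exactly two inverters, $\varphi=1$ if all loads draw constant power. One frequency-dependent load raises it to 2.

Both theorems also hold when the filters of rank $c$ lie anywhere in a band $[\tau_c,B\tau_c]$, with constants depending on $B$. In Theorem 1 the mismatch is absorbed into $a_i$. The proof of Theorem 2 needs only that $\bar\rho$ is finite on $G_c$ and positive at buses 1 and 2. Thus $\varphi$ counts separated time scales, and small mismatches cannot reduce it.

### 3.4 Limits of Staggering

We first show that the exponent in Theorem 1(a) cannot be lowered.

**Theorem 4:** *Let $G$ be the complete bipartite graph with parts $\{1,2,3\}$ and $\{4,5\}$, with an inverter at every bus and $a_i=d_i=1$. Use the admissible ranking that gives rank 2 to bus 5 and rank 1 to the others. If $\tau_2/\tau_1$ is sufficiently large and $\tau_2\le\tau_1^{3/2}/4$, then some operating condition with weights in $[1,8]$ is unstable.*

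**Proof:** Put $\epsilon=\tau_1/\tau_2$, so that $\epsilon\sqrt{\tau_1}\ge4$. For $i=1,2,3$, take

$$(w_{i4})=(1+\epsilon,\,1,\,2+\epsilon),\quad (w_{i5})=(2,2,1),\quad (w_{4i})=(3,3,3),\quad (w_{5i})=(3,8,8).$$

Lemma 1 applies for $\epsilon<1$. Consider any sequence with $\epsilon\to0$, along which necessarily $\tau_1\to\infty$.

For $\zeta$ near $\mathrm j/2$, let $s(\zeta)$ be the solution of $\tau_1s^2+s=-3+\epsilon\zeta$ in the upper half-plane. It is analytic in $\zeta$, and $s\sqrt{\tau_1}\to\mathrm j\sqrt3$ uniformly. The first three diagonal entries of $Q(s)$ are $\epsilon(\zeta+1)$, $\epsilon\zeta$ and $\epsilon(\zeta+1)$. Moreover, $\epsilon Q_{44}\to0$ and $\epsilon Q_{55}\to-3$.

Write $\alpha=1/(\zeta+1)$ and $\beta=1/\zeta$. The Schur complement onto $\{4,5\}$, multiplied by $-\epsilon$, tends uniformly to

$$\begin{pmatrix}9\alpha+3\beta&9\alpha+6\beta\\19\alpha+8\beta&3+14\alpha+16\beta\end{pmatrix},\qquad\text{with determinant}\quad\frac{9(4\zeta^2+1)}{\zeta(\zeta+1)^2}.$$

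By Hurwitz's theorem, $\det Q(s(\zeta))$ has a zero with $\zeta\to\mathrm j/2$. Taking imaginary parts in the equation for $s$ gives

$$1+2\tau_1\operatorname{Re}s=\frac{\epsilon\operatorname{Im}\zeta}{\operatorname{Im}s}\ge\frac2{\sqrt3}-o(1).$$

Hence $\operatorname{Re}s>0$ eventually. $\square$

The filter number asks one setting to serve many operating conditions. The next result shows that many values can be necessary even for a single one.

**Theorem 5:** *For each $n$ there is a microgrid of $n$ inverters, with fixed gains and one fixed operating condition, in which every stable setting with sufficiently large $\min_iT_i$ has at least $\sqrt n/2$ distinct time constants. Its weights can be arbitrarily close to symmetric.*

**Proof:** Fix $q\in(0,1)$, as close to 1 as desired. On the complete graph, take $w_{ik}=q^{i+k}$ and $w_{ki}=q^{i+k+n}$ for $i<k$. Lemma 1 applies. Put $a_i=d_i=q^{2i}(1+q+\dots+q^{n-1})$.

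With $S$ the cyclic shift matrix, $D^{-1}L=I-(1-q)(I-qS)^{-1}$. Multiply $D^{-1}Q(s)$ on the right by $I-qS$. Its determinant then becomes

$$\prod_i(\hat z_i+q)-q^n\prod_i(\hat z_i+1),\qquad \hat z_i=s+T_is^2 .\tag{10}$$

Suppose that there are stable settings with $\min_iT_i\to\infty$ and at most $N$ distinct values, where $4N^2<n$. Let $\tau$ be a most frequent value. Along a subsequence, $T_i/\tau\to\rho_i\in[0,\infty]$. Let $\nu(\rho)$ be the number of indices with $\rho_i=\rho$. Then $\nu(1)\ge n/N>4N$.

Put $s=\lambda/\sqrt\tau$ and $u=-\lambda^2$. For non-real $u$, the ratio of the two terms in (10) converges locally uniformly to

$$\Psi(u)=q^{-\nu(\infty)}\prod_{0<\rho_i<\infty}\frac{1-\rho_iu/q}{1-\rho_iu}.$$

At $u=1/\rho$ this function has a pole of signed order $\nu(\rho)-\nu(q\rho)$. Summing over $\rho=1,q,q^2,\dots$ shows that $\Psi$ has degree at least $\nu(1)$. Since $\Psi(\infty)>1$, the equation $\Psi=1$ has more than $4N$ finite solutions, counted with multiplicity.

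The zeros and poles of $\Psi$ occupy at most $2N$ points, all real. They cut the real line into at most $2N+1$ intervals, and $\Psi'/\Psi$ has at most $2N-1$ zeros. By Rolle's theorem, at most $4N$ solutions of $\Psi=1$ are real, again counted with multiplicity.

So some solution $u$ is non-real, and it equals $-\lambda^2$ for some $\lambda$ with $\operatorname{Re}\lambda>0$. By Hurwitz's theorem, (10) eventually has a root in the open right half-plane. This contradicts stability. $\square$

## 4 Numerical Example

We revisit the unstable three-bus mesh of [1]. It has $a_i=d_i=0.1$, and its published weights are

$$w_{12}=0.080,\quad w_{13}=0.103,\quad w_{21}=0.559,\quad w_{23}=0.106,\quad w_{31}=0.600,\quad w_{32}=0.033 .$$

With these rounded weights, identical filters lose stability at about 613 s. The threshold is sensitive to rounding, and [1] reports 523 s. In either case the setting $T=(1000,1000,1000)$ s is unstable.

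A triangle has bridge-depth two, so slowing one filter sufficiently must restore stability. Here doubling it is enough. For $T=(1000,1000,2000)$ s and $s=\lambda/10$,

$$\frac{\det Q}{\lambda}=2\lambda^5+0.05\lambda^4+2.3294\lambda^3+0.038101\lambda^2+0.6255841\lambda+0.00548461 .$$

The first column of the Routh array is approximately $(2,\ 0.05,\ 0.805,\ 0.0129,\ 0.0633,\ 0.00548)$. All entries are positive, so this setting is stable.

## 5 Conclusion

For the constant-voltage angle model without critical lines, arbitrarily slow filters are compatible with stability on every lossy network. We identified exactly which inverters may share a time constant when one setting must serve an arbitrary compact range of positive line weights. If every bus has an inverter, the fewest time constants needed is the bridge-depth of the graph.

The constant $\Lambda$ comes from a compactness argument, and the worst-case separations are large. Explicit estimates for realistic ranges of weights would therefore be useful. It also remains to find the exact worst-case number of values at a single known operating point, which lies between $\sqrt n/2$ and $n-1$ for $n\ge2$ buses that all have inverters, and to include voltage dynamics.

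## References

[1] A. Al Maruf, M. Ostadijafari, A. Dubey and S. Roy. Small-signal stability analysis for droop-controlled inverter-based microgrids with losses and filtering. *ACM e-Energy*, 2019. arXiv:1907.02187.

[2] A. Gholami and X. A. Sun. A fast certificate for power system small-signal stability. arXiv:2008.02263. See also: Stability of multi-microgrids: new certificates, distributed control, and Braess's paradox. arXiv:2103.15308.

[3] A. Kolchinsky, N. Ohga and S. Ito. Cycle affinity and winding localize eigenvalues of Markov generators. arXiv:2605.15884.

[4] A. Al Maruf, A. Dubey and S. Roy. Small-signal dynamics of lossy inverter-based microgrids for generalized droop controls. arXiv:2404.03749.

[5] F. Molnar, T. Nishikawa and A. E. Motter. Asymmetry underlies stability in power grids. *Nature Communications* 12, 1457, 2021.

[6] A. N. Montanari, P. Zanin and A. E. Motter. Disorder-promoted stability. arXiv:2609.25226.

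[7] E. F. Crawley and K. C. Hall. Optimization and mechanisms of mistuning in cascades. *J. Eng. Gas Turbines Power* 107, 1985.

[8] M. E. Fisher and A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.* 54, 1958.

[9] M. Bougeret, B. M. P. Jansen and I. Sau. Bridge-depth characterizes which structural parameterizations of Vertex Cover admit a polynomial kernel. *ICALP*, 2020. arXiv:2004.12865.

[10] A. Berman and R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences.* SIAM, 1994.

[11] D. R. Wood and S. Linusson. Thomassen's choosability argument revisited. *SIAM J. Discrete Math.* 24, 2010. The lemma is restated as Lemma 1 in R. Fabila-Monroy and D. R. Wood, Rooted $K_4$-minors, arXiv:1102.3760.

[12] H. Ziegler. Die Stabilitätskriterien der Elastomechanik. *Ingenieur-Archiv* 20, 1952.
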